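\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,times,a4wide}

\newcommand{\Exp}{\mathbf{E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\cN}{{\cal N}}
\newcommand{\bnu}{{\boldsymbol\nu}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\avg}{\operatorname*{avg}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}

\title{A dimension criterion for the total variation\\ central limit theorem for Fourier sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Fourier sums $\frac{1}{\sqrt n}\sum_{j=1}^n A_je^{-2\pi i j\nu}$ whose coefficients are real and i.i.d.\ with mean zero, variance one and law $\mu$. Their law converges in total variation to the isotropic Gaussian on $\C$, for almost every frequency $\nu$, if and only if some Cartesian power of $\mu$ is not carried by a set of Hausdorff dimension zero. The same condition is necessary and sufficient for a limit theorem stated by Janzing, Shajarisales and Besserve: that the distribution of the values at a random frequency approaches the Gaussian, in probability, in every pseudometric for which empirical distributions are uniformly consistent. If $\mu$ gives mass $O(r^\alpha)$ to intervals of length $r$ for some $\alpha>0$, as the Cantor measure does, then at almost every frequency long sums have densities, and these converge with all derivatives.
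\end{abstract}

Let $A_1,A_2,\dots$ be real i.i.d.\ random variables with mean zero, variance one and law $\mu$. Prokhorov's theorem \cite{Pro} says that the law of $\frac1{\sqrt n}\sum_{j=1}^nA_j$ converges to the Gaussian in total variation exactly when some convolution power of $\mu$ has a non-zero absolutely continuous component. Many continuous laws fail this test. For instance, all convolution powers of the Cantor measure are singular.

We determine what replaces Prokhorov's condition for the Fourier sums
\[
\hat A^n_\nu:=\frac1{\sqrt n}\sum_{j=1}^nA_je^{-2\pi i j\nu},\qquad \nu\in[0,1).
\]
The limit is now the distribution $G$ on $\C$ with independent centered Gaussian real and imaginary parts of variance $1/2$. One can fix $\nu$ and consider the law of $\hat A^n_\nu$. One can also fix the sample point $\omega$, draw $\nu$ uniformly, and consider the resulting \emph{value distribution} $P_n^\omega$ of $\hat A^n_\nu(\omega)$.

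The second point of view describes the frequency response of a single random filter, a question that arose in causal inference \cite{SJSB}. Janzing, Shajarisales and Besserve \cite{JSB} proposed to compare $P_n^\omega$ with $G$ by all distances that can be estimated from samples.

\begin{Definition}[well-behaved pseudometric \cite{JSB}]
A measurable pseudometric $d$ on the probability measures on $\C$ is \emph{well-behaved} if for all $\epsilon,\delta>0$ there is a $k_0$ with the following property. For every $k\ge k_0$ and every probability measure $P$, the empirical distribution $\hat P_k$ of $k$ independent samples from $P$ satisfies
\[
\Pr\{d(P,\hat P_k)\ge\epsilon\}\le\delta .
\]
\end{Definition}
Measurability refers to the $\sigma$-algebra generated by the maps $P\mapsto P(B)$ with $B$ Borel. By Chebyshev's inequality, $d_B(P,P'):=|P(B)-P'(B)|$ is well-behaved for every Borel set $B$.

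Theorem~1 of \cite{JSB} states that $d(P_n^\omega,G)\to0$ in probability for every well-behaved $d$, provided that the coefficients have a third moment. This cannot hold for all $\mu$. If the $A_j$ are random signs, then all values of all sums lie on countably many curves, and their union $B$ has $d_B(P_n^\omega,G)=1$. The proof of Lemma~5 in \cite{JSB} passes from convergence in distribution to convergence on all Borel sets. A limit theorem in total variation is thus what that argument needs. It turns out that the example just given contains the only obstruction.

\begin{Definition}[thin law]
A probability measure $\mu$ on $\R$ is \emph{thin} if, for every $p\ge1$, the measure $\mu^{\otimes p}$ is carried by a Borel set of Hausdorff dimension zero.
\end{Definition}
Discrete laws are thin, and a law that vanishes on all sets of dimension zero is not. The powers cannot be dropped from the definition. To see this, cut the binary digits of a uniform random number into rapidly growing blocks, and replace the $t$th block by zeros with probability $1/t$, independently for each $t$. The resulting law is carried by a set of dimension zero. Its square is not, because two independent samples have only finitely many erased blocks in common.

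Our main result is the following dichotomy.

\begin{Theorem}\label{thm:main}
Let the $A_j$ be real and i.i.d.\ with mean zero, variance one and law $\mu$. The following are equivalent.
\begin{enumerate}
\item[(a)] The law $\mu$ is not thin.
\item[(b)] For almost every $\nu$, the law of $\hat A^n_\nu$ converges to $G$ in total variation.
\item[(c)] For every $k$ and almost every $(\nu_1,\dots,\nu_k)$, the law of $(\hat A^n_{\nu_1},\dots,\hat A^n_{\nu_k})$ converges to $G^{\otimes k}$ in total variation.
\item[(d)] For every well-behaved pseudometric $d$, we have $d(P_n^\omega,G)\to0$ in probability.
\end{enumerate}
If $\mu$ is thin, there is a Borel set $B\subset\C$ of Hausdorff dimension at most one that almost surely contains $\hat A^n_\nu$ for all $n$ and all $\nu$.
\end{Theorem}

A uniform lower bound on the dimension gives a local limit theorem.

\begin{Theorem}\label{thm:local}
Assume in addition that $\sup_x\mu([x,x+r])=O(r^\alpha)$ as $r\to0$, for some $\alpha\in(0,1]$. For every $k$ there is an $n_0=n_0(\alpha,k)$ such that the following holds for almost every $(\nu_1,\dots,\nu_k)$. For every integer $s\ge0$, the vector $(\hat A^n_{\nu_1},\dots,\hat A^n_{\nu_k})$ has a density of class $C^s$ whenever $n\ge(s+1)n_0$. As $n\to\infty$, this density and each of its derivatives converge uniformly to those of $G^{\otimes k}$.
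\end{Theorem}

Together with Frostman's lemma, this has a purely geometric consequence. For every Borel set $S\subset\R$ of positive dimension there is an $n$ such that $zS+z^2S+\dots+z^nS$ has non-empty interior for almost every $z$ on the unit circle.

Some irrational frequencies must be excluded in both theorems. Consider the points of $[0,1]$ that lie within $q_t^{-2}$ of $q_t^{-1}\Z$ for every $t$, where the integers $q_t$ grow rapidly. This set has dimension $1/2$. For coefficients in this set and $e^{-2\pi i\nu}=(3+4i)/5$, the sum $\hat A^n_\nu$ lies within $O_n(q_t^{-2})$ of one of $O_n(q_t^2)$ points for every $t$. Its law is therefore singular.

Weak convergence of the value distribution goes back to Salem and Zygmund \cite{SZ}, who proved it almost surely for random signs. Angst and Poly treated more general coefficients, obtained convergence in total variation for real-valued trigonometric polynomials, and found the fluctuations \cite{AP1,AP2}. On the line, the random frequency alone can produce a density. In the plane it produces only a curve, and the missing dimension has to come from the coefficients.

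At a fixed frequency, weak limit theorems are known for large classes of dependent data \cite{PW,Bj}. For random walks by isometries, of which $\sqrt n\hat A^n_\nu$ is an example, there are local limit theorems at scales that shrink with $n$, due to Varj\'u \cite{Var}, Lindenstrauss and Varj\'u \cite{LV}, and, in the plane, Drogin and Hern\'andez \cite{DH}. These concern test functions of positive width and do not give densities.

For a fixed length $N$, we are asking about the images of $\mu^{\otimes N}$ under the one-parameter family of linear maps
\[
\R^N\ni a\mapsto u_a(\nu):=\sum_{j=1}^Na_je^{-2\pi ij\nu}.
\]
The restricted projection theorems for non-degenerate curves \cite{PYZ,GGW} bear on the real part of $u_a(\nu)$. The complex family, however, is degenerate. For every $\nu$ it maps all vectors with $a_j=a_{N+1-j}$, a subspace of dimension at least $N/2$, into a line. So the product structure has to be used.

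We derive smoothness from Fourier decay for almost every parameter. This is the usual scheme for self-similar measures (see \cite{SS}), but here no self-similarity is available. For $\xi\in\C^k$, $\bnu=(\nu_1,\dots,\nu_k)$, a measure $\rho$ on $\R^N$ and a measure $\eta$ on $\R$, put
\[
|\xi|:=\max_l|\xi_l|,\qquad
\Psi_\rho(\xi,\bnu):=\int \exp\Big(i\re\sum_{l=1}^k\xi_lu_a(\nu_l)\Big)d\rho(a),\qquad
Q_R(\eta):=\sup_x\eta([x,x+1/R]).
\]
Both theorems rest on the following estimate. It requires non-concentration at a single scale only.

\begin{Theorem}\label{thm:decay}
For $\alpha\in(0,1]$ and $k\ge1$ there is an $N_0$ such that for every $N\ge N_0$ there are $\epsilon>0$ and $R_0$ with the following property. Let $R\ge R_0$. Let $\mu_1,\dots,\mu_N$ be measures of mass at most one, each supported in an interval of length one, with $\prod_jQ_R(\mu_j)\le R^{-\alpha N}$. Then
\begin{equation}\label{eq:decay}
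\int_{[0,1)^k}\ \sup_{R\le|\xi|\le2R}\big|\Psi_{\mu_1\otimes\dots\otimes\mu_N}(\xi,\bnu)\big|\,d\bnu\le R^{-\epsilon}.
\end{equation}
\end{Theorem}

The proof first reduces to measures on sets of small doubling, by a flattening argument of the kind used by Bourgain \cite{Bou}. Their product is then almost invariant under the integer matrix $D:=\operatorname{diag}(1,\dots,N)$. The key observation is that applying $D$ to the coefficients differentiates $u_a$ and turns it by a right angle. This rules out the degeneracy described above. An induction on the length of the frequency interval then gives the decay. That induction follows the pattern of decoupling arguments \cite{BD} and of the fractal uncertainty principle in \cite{DJ}.

We use three standard facts. Here $rS$ is the $r$-fold sumset of a finite set $S\subset\R$, and $C$ is an absolute constant.
\begin{itemize}
\item \emph{Balog--Szemer\'edi--Gowers} \cite{TV}: if $x_1+x_2=x_3+x_4$ has at least $|T|^3/\kappa$ solutions in a finite set $T$, where $\kappa\ge2$, then some $S\subset T$ has $|S|\ge\kappa^{-C}|T|$ and $|S+S|\le\kappa^C|T|$.
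\item \emph{Pl\"unnecke--Ruzsa} \cite{TV}: if $|S+S|\le\kappa|S|$, then $|rS-rS|\le\kappa^{2r}|S|$.
\item \emph{Van der Corput} \cite[Ch.~VIII]{Ste}: if $v$ is real and smooth, $|v^{(p)}|\ge V$ on an interval $J$, and $v'$ is monotone in the case $p=1$, then $|\int_Je^{iv}|\le C_pV^{-1/p}$.
\end{itemize}

We prove Theorem~\ref{thm:decay} by contradiction. Put $\Lambda:=\lceil32k/\alpha\rceil$ and fix any $N$ with
\begin{equation}\label{eq:N}
\lfloor\alpha N/8\rfloor>(40/\alpha)^{\Lambda+4}.
\end{equation}
If no $\epsilon$ and $R_0$ work, there is a sequence $R\to\infty$, with measures $\mu_j$ depending on $R$, along which the integral in \eqref{eq:decay} is $R^{-o(1)}$. Until Theorem~\ref{thm:decay} is proved, $R$ is a large member of this sequence, and we pass to subsequences freely.

The letter $C$ denotes constants that depend only on $\alpha,k,N$. We write $X\lesssim Y$ for $X\le CY$, and $X\lessapprox Y$ for $X\le R^{o(1)}Y$, uniformly in the frequencies and sets involved.

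Translating the $\mu_j$ does not change $|\Psi|$. Rounding to multiples of $R^{-2}$ changes $\Psi$ by $O(1/R)$ and $Q_R$ by a bounded factor. So we may assume that the $\mu_j$ live on $R^{-2}\Z\cap[0,1]$. Write $\varphi_\eta(t):=\int e^{itx}d\eta(x)$.

\begin{Lemma}[additive structure]\label{lem:structure}
Let $\eta_0$ be a measure of mass at most one on $R^{-2}\Z\cap[0,1]$, and let $Y$ be a real random variable with $\Exp|\varphi_{\eta_0}(Y)|\gtrapprox1$. Along a subsequence there is a probability measure $\eta$, with support $S\subset R^{-2}\Z$, such that
\begin{equation}\label{eq:adm}
\max_{x\in S}|x|\lessapprox1,\qquad Q_R(\eta)\lessapprox Q_R(\eta_0),\qquad \Exp|\varphi_\eta(Y)|\gtrapprox1 .
\end{equation}
Moreover, the atoms of $\eta$ differ by at most a factor of two, and $|S+S|\lessapprox|S|$.
\end{Lemma}

\noindent
Proof: Call a probability measure on $R^{-2}\Z$, defined along some subsequence, \emph{admissible} if it satisfies \eqref{eq:adm}. Call it \emph{flat} if its atoms differ by at most a factor of two.

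The normalization of $\eta_0$ is admissible. If $\eta$ is admissible, then so is $\eta*\eta$, by Jensen's inequality. So is the normalization of any restriction $\eta|_T$ with $\Exp|\varphi_{\eta|_T}(Y)|\gtrapprox1$, because this condition forces $\eta(T)\gtrapprox1$. The atoms smaller than $R^{-3}$ have total mass $\lessapprox R^{-1}$, and the others fall into $O(\log R)$ dyadic classes. Hence every admissible measure has a restriction of mass $\gtrapprox1$ whose normalization is flat and admissible.

Let $\tau\le2$ be the supremum of all subsequential limits of $\log|\operatorname{supp}\eta|/\log R$ for flat admissible $\eta$. A diagonal argument gives a flat admissible $\eta$ whose support $T$ has $|T|=R^{\tau+o(1)}$.

Fix $\kappa>0$. Remove from $T$, one after another, subsets $S$ with $|S|\ge R^{-\kappa}|T|$ and $|S+S|\le R^\kappa|T|$, until the remainder $T'$ contains no such set. Suppose that $\Exp|\varphi_{\eta|_{T'}}(Y)|\gtrapprox1$ along a subsequence. Then the normalization $\eta'$ of $\eta|_{T'}$ is admissible, and $|T'|\gtrapprox|T|$. By the maximality of $\tau$, the measure $\eta'*\eta'$ gives mass $\gtrapprox1$ to a set of $\lessapprox|T|$ points. Cauchy--Schwarz yields $\|\eta'*\eta'\|_2^2\gtrapprox1/|T|$. So $x_1+x_2=x_3+x_4$ has $\gtrapprox|T'|^3$ solutions in $T'$. Balog--Szemer\'edi--Gowers now gives one more set to remove, which is a contradiction.

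Thus $\Exp|\varphi_{\eta|_{T'}}(Y)|$ is bounded by a negative power of $R$. By the triangle inequality, the normalized restriction $\eta_S$ to one of the removed sets has $\Exp|\varphi_{\eta_S}(Y)|\gtrapprox1$. It is flat, and it satisfies $Q_R(\eta_S)\le2R^\kappa Q_R(\eta)$ and $|S+S|\le R^{2\kappa}|S|$. Finally, let $\kappa\to0$ slowly. $\Box$

\vspace{0.3cm}
\noindent
We apply this to our counterexample. The function $\Psi$ is $O(1)$-Lipschitz in $\xi$, so the supremum in \eqref{eq:decay} can be replaced by a maximum over a finite $1/R$-net. After permuting the frequencies and using Fubini's theorem, we can fix $\nu_2,\dots,\nu_k$ and find a Borel set $E\subset[0,1)$ of measure $|E|\gtrapprox1$ and a Borel function $\xi:E\to\C^k$ with the following properties. First, $R\le|\xi_1(\nu)|\le|\xi(\nu)|\le2R$. Second, if
\begin{equation}\label{eq:phase}
\Phi(a,\nu):=\re\Big(\xi_1(\nu)u_a(\nu)+\sum_{l\ge2}\xi_l(\nu)u_a(\nu_l)\Big)=:\sum_{j=1}^Na_jx_j(\nu),
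\end{equation}
then $|\varphi_{\mu_j}(x_j(\nu))|\gtrapprox1$ on $E$ for every $j$.

For $j=1,\dots,N$ in turn, apply Lemma~\ref{lem:structure} to $\mu_j$ and $Y=x_j(\nu)$, with $\nu$ uniform in $E$. This gives $\eta_j$ with support $S_j$. Then shrink $E$ to a subset of measure $\gtrapprox1$ on which $|\varphi_{\eta_j}(x_j(\nu))|\gtrapprox1$. Put
\[
\rho:=\eta_1\otimes\dots\otimes\eta_N,\qquad \Gamma:=\prod_jS_j,\qquad H:=\prod_j(N^NS_j-N^NS_j).
\]
The atoms of $\rho$ are $\lesssim1/|\Gamma|$, and each cube of side $1/R$ has $\rho$-measure $\lessapprox R^{-\alpha N}$. Moreover,
\begin{equation}\label{eq:large}
\Big|\int e^{i\Phi(a,\nu)}d\rho(a)\Big|\gtrapprox1\qquad(\nu\in E).
\end{equation}
The definition of $H$ and the Pl\"unnecke--Ruzsa inequality give
\begin{equation}\label{eq:H}
D^q(\Gamma-\Gamma)\subset H\quad(0\le q\le N),\qquad |\Gamma|\le|H|\le|H+H+H|\lessapprox|\Gamma| .
\end{equation}

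In what follows, a \emph{body} is a compact, convex, origin-symmetric set $B\subset\R^N$ with non-empty interior, and $CB$ is its dilate. Let $\cN(Z,B)$ be the least number of translates of $B$ that cover $Z$. Note that $\cN(CB,B)\lesssim1$. Put
\[
n_H(B):=\max_x|H\cap(x+B)| .
\]

\begin{Lemma}[counting in $H$]\label{lem:count}
Let $B'\subset CB$ be bodies, and let $Z\subset H$ lie in a translate of $CB$. Then
\[
\cN(Z,B')\lessapprox n_H(B)/n_H(B').
\]
In particular, $\cN(H,B')\lessapprox|H|/n_H(B')$.
\end{Lemma}

\noindent
Proof: Let $X\subset H$ be a set of $n_H(B')$ points in a translate of $B'$. Let $Z_0\subset Z$ be a maximal set whose non-zero differences lie outside $2B'$, so that $|Z_0|\gtrsim\cN(Z,B')$. Then $Z_0+X$ has $|Z_0||X|$ elements and lies in a translate of $2CB$.

Let $H_0\subset H$ be a maximal set whose non-zero differences lie outside $4CB$, so that $|H_0|\gtrsim|H|/n_H(B)$. The sums in $Z_0+X+H_0$ are all distinct. Hence $|Z_0||X||H_0|\lessapprox|H|$ by \eqref{eq:H}, which is the first claim. For the second, take $B$ to be a large ball. $\Box$

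\vspace{0.3cm}
\noindent
Our bodies will consist of the coefficient vectors $a$ for which $u_a$ is small on a short interval. For $0<h\le1$ we measure the local variation of a function $u$ by
\[
V_{\nu,h}(u):=\max_{1\le p\le2N}h^p|u^{(p)}(\nu)| .
\]
Clearly $V_{\nu,h'}\le(h'/h)V_{\nu,h}$ for $h'\le h$.

\begin{Lemma}[trigonometric polynomials on short intervals]\label{lem:trig}
Let $u$ be a trigonometric polynomial of period one and degree at most $N$.
\begin{enumerate}
\item[(i)] If $|\nu'-\nu|\le h$, then $V_{\nu',h}(u)\lesssim V_{\nu,h}(u)$ and $|u(\nu')-u(\nu)|\lesssim V_{\nu,h}(u)$.
\item[(ii)] If $u=u_a$, then $V_{\nu,h}(u)\lesssim\max_{1\le p\le N}h^p|u^{(p)}(\nu)|$.
\item[(iii)] If $u$ is real and $I\ni\nu$ is an interval of length $h$, then $|h^{-1}\int_Ie^{iu}|\lesssim(1+V_{\nu,h}(u))^{-1/(2N)}$.
\end{enumerate}
\end{Lemma}

\noindent
Proof: The derivative $u'$ solves a fixed linear differential equation of order $2N$ with constant coefficients. Therefore $h^p|u^{(p)}(\nu)|\le C^pV_{\nu,h}(u)$ for all $p\ge1$, and (i) follows from Taylor's formula. For $u=u_a$ there is such an equation of order $N$, which gives (ii).

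For (iii), assume $V:=V_{\nu,h}(u)\ge1$, and rescale $u|_I$ to a function $v$ on $[0,1]$. By (i), at every point one of $|v'|,\dots,|v^{(2N)}|$ is $\gtrsim V$, and all derivatives of orders $1,\dots,2N+1$ are $\lesssim V$. Also, $v''$ has $O(1)$ zeros. So $[0,1]$ splits into $O(1)$ intervals, on each of which $v'$ is monotone and one fixed derivative has modulus $\gtrsim V$. Van der Corput's lemma applies on each of them. $\Box$

\vspace{0.3cm}
\noindent
We now fix the remaining parameters. Put
\[
\sigma:=\frac{\alpha}{80N^2},\qquad \gamma:=\frac{\alpha\sigma}{24N},\qquad c:=\frac1{4N^2},
\]
and choose an integer $L=L(\alpha,k,N)$ so large that $K:=R^{\sigma/L}$ satisfies
\begin{equation}\label{eq:K}
K^{8k}\le R^{c\gamma/(14N)} .
\end{equation}
The range of $\xi$ is covered by $O(K^{4k})$ cubes of side $R/K^2$. After shrinking $E$ once more, there is a value $\zeta$ of $\xi$ with
\begin{equation}\label{eq:zeta}
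|\xi(\nu)-\zeta|\lesssim R/K^2\quad(\nu\in E),\qquad |E|\gtrapprox K^{-4k}.
\end{equation}
Set $\xi(\nu):=\zeta$ outside $E$, and define the bodies
\begin{align*}
B(\nu,h)&:=\{a:\ V_{\nu,h}(u_a),\ |u_a(\nu)|,\ |u_a(\nu_2)|,\dots,|u_a(\nu_k)|\ \text{are all}\le K/R\},\\
B'(\nu,h)&:=\{a\in B(\nu,h):\ V_{\nu,h}(\re\zeta_1u_a)\le1\}.
\end{align*}
By Lemma~\ref{lem:trig}(i), moving $\nu$ by at most $h$ changes these bodies by at most a bounded dilation. We also have
\begin{equation}\label{eq:nested}
B(\nu,h)\subset2KB'(\nu,h),\qquad B(\nu,h)\subset CB'(\nu,h')\quad\text{if }h'\le h/K^2 .
\end{equation}
Informally, points in different translates of $B'$ inside one translate of $B$ are those that the phase $\Phi$ can tell apart on an interval of length $h$. We will show that $H$ has many such points at suitable scales. For this we need an elementary fact.

\begin{Lemma}[a long edge of the Newton polygon]\label{lem:newton}
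Let $m>(40/\alpha)^{\Lambda+4}$ be an integer, and let $\beta_m,\beta_{m+1},\ldots$ be finitely many numbers in $[0,1]$ with $\beta_m\ge\alpha/10$. Then there are an index $p$ and a closed interval $J\subset[0,m-1]$ of length $\Lambda+3$ such that
\[
\frac{\beta_{p'}}{p'-q}\le\frac{\beta_p}{p-q}\qquad\text{for all }p'\ge m\text{ and all real }q\in J .
\]
\end{Lemma}

\noindent
Proof: For $y=m-q\in[1,m]$, let $\psi(y):=\min_p(y+p-m)/\beta_p$, where the minimum is over the indices with $\beta_p>0$. This function is piecewise linear, and the minimizing index increases strictly from one piece to the next.

Suppose that all pieces are shorter than $\Lambda':=\Lambda+3$. Then the minimizer at $y$ satisfies $p-m\ge y/\Lambda'-2$. Hence, for almost every $y\ge4$,
\[
\frac{\psi'(y)}{\psi(y)}=\frac1{y+p-m}\le\frac1{(1+1/\Lambda')y-2}.
\]
Integration gives $\psi(m)\le\psi(4)\,m^{\Lambda'/(\Lambda'+1)}$. But $\psi(m)\ge m$ and $\psi(4)\le40/\alpha$. This contradicts the lower bound on $m$. $\Box$

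\begin{Lemma}[scales at which the real part is spread out]\label{lem:scales}
For every $\nu$ there are powers of two $1\ge h_1>\dots>h_M\ge1/(2R)$, with $1\le M\le L$ and $h_{t+1}\le h_t/K^2$, such that
\begin{equation}\label{eq:spread}
\prod_{t=1}^M\frac{n_H(B(\nu,h_t))}{n_H(B'(\nu,h_t))}\ge R^{\gamma/(13N)} .
\end{equation}
\end{Lemma}

\noindent
Proof: Put $w_p(a):=u_a^{(p)}(\nu)$. All squares in $\C$ will be parallel to the axes. Say that a function is \emph{pinned} on a set if its values there lie in one square of the grid of mesh $1/R$.

\emph{Pinning the low derivatives.} Let ${\cal Q}$ be the set of integers $0\le q\le N$ that are congruent to $0$ or $1$ modulo $\Lambda$. Then $|{\cal Q}|\le4N/\Lambda$. Consider the functions
\[
a\mapsto u_a^{(q)}(\nu_l)\quad(q\in{\cal Q},\ l\ge2),\qquad w_p\quad(0\le p<\lfloor\alpha N/8\rfloor).
\]
There are at most $\alpha N/4$ of them, and each has modulus $\lessapprox1$ on $\Gamma$. So they are all pinned on some $Y_0\subset\Gamma$ with $\rho(Y_0)\gtrapprox R^{-\alpha N/2}$. We may also require that each of $w_0,\dots,w_{2N}$ takes its values on $Y_0$ in a unit square.

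Covering $Y_0$ requires $\gtrapprox R^{\alpha N/2}$ cubes of side $1/R$. By the Vandermonde determinant, the map $a\mapsto(w_0(a),\dots,w_{N-1}(a))$ has a bounded inverse on its range, uniformly in $\nu$. It follows that there are an integer $m$ with $\lfloor\alpha N/8\rfloor\le m<N$ and a set $Y\subset Y_0$ with $|Y|\ge R^{\alpha/3}$ such that $w_0,\dots,w_{m-1}$ are pinned on $Y$, while the values of $w_m$ on $Y$ lie in distinct grid squares. Otherwise $O(R^{\alpha N/3})$ cubes would cover $Y_0$.

\emph{The sizes of the higher derivatives.} For $m\le p\le2N$ we maintain numbers $\beta_p\in[0,1]$, initially equal to $1$, such that $w_p(Y)$ lies in a square of side $R^{\beta_p-1}$. Suppose that $\beta_p\ge\sigma$ for some $p$, and that $w_p(Y)$ can be covered by at most $R^\gamma$ squares of side $R^{\beta_p-\sigma-1}$. Then restrict $Y$ to the most popular of these squares, and decrease $\beta_p$ by $\sigma$.

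The procedure stops after at most $2N/\sigma$ steps. At that point $|Y|\ge R^{\alpha/3-2N\gamma/\sigma}=R^{\alpha/4}$. Since $|Y|\lesssim R^{2\beta_m}$, we have $\beta_m\ge\alpha/10$.

\emph{A dominant derivative.} By \eqref{eq:N}, Lemma~\ref{lem:newton} applies and gives $p$ and $J$. Note that $\beta_p\ge\beta_m\ge\alpha/10$. Choose a multiple $q_0$ of $\Lambda$ with $[q_0-1,q_0+2]\subset J$.

If $p'\ne p$ and $\beta_{p'}>0$, the function
\[
q\mapsto\log\frac{\beta_p(p'-q)}{\beta_{p'}(p-q)}
\]
is non-negative on $J$. Its derivative has constant sign and modulus at least $1/(4N^2)$. So the function is at least $1/(4N^2)$ at $q_0$ and at $q_0+1$. Since $\sigma\le\beta_p/(8N^2)$, we obtain
\begin{equation}\label{eq:margin}
\frac{\beta_{p'}}{p'-q}\le\frac{\beta_p-\sigma}{p-q}\qquad\text{for }p'\ne p,\quad q\in\{q_0,q_0+1\}.
\end{equation}

\emph{Real or imaginary part.} Put $w:=(\zeta_1/|\zeta_1|)w_p$ and $\delta_s:=R^{\beta_p-1}K^{-s}$ for $0\le s\le L$. The set $w(Y)$ has diameter $\lesssim\delta_0$. Because the procedure has stopped, covering it requires $\gtrsim R^\gamma$ squares of side $\delta_L$.

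For $1\le s\le L$, let $Y_s^0$ be a largest subset of $Y$ on which $w$ takes values in one square of side $\delta_{s-1}$ and the values of $\re w$ are $\delta_s$-separated. Define $Y_s^1$ in the same way with $\operatorname{Im}w$. The part of $w(Y)$ in any square of side $\delta_{s-1}$ is covered by $O(|Y^0_s||Y_s^1|)$ squares of side $\delta_s$. Hence $\prod_s|Y_s^0||Y_s^1|\gtrsim R^\gamma$. So there are $e\in\{0,1\}$ and a residue class ${\cal S}$ modulo $6N$ in $\{1,\dots,L\}$ with
\begin{equation}\label{eq:class}
\prod_{s\in{\cal S}}|Y_s^e|\gtrsim R^{\gamma/(12N)} .
\end{equation}

\emph{Turning by $D$.} Let $q\in\{q_0,q_0+1\}$ have the same parity as $e$. We use the identity
\begin{equation}\label{eq:turn}
u_{D^qa}^{(p'-q)}=(-2\pi i)^{-q}\,u_a^{(p')}\qquad(p'\ge q).
\end{equation}
For $s\in{\cal S}$, let $h$ be the largest power of two with $h^{p-q}R\delta_s\le1$. Then
\[
1/(2R)\le h\le R^{-(\beta_p-\sigma)/(p-q)}.
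\]
Fix $a_0\in Y_s^e$ and put $Z:=D^q(Y_s^e-a_0)$. By \eqref{eq:H}, $Z$ is a subset of $H$.

We claim that $Z\subset CB(\nu,h)$. Let $b\in Z$. The values $u_b(\nu),u_b(\nu_2),\dots,u_b(\nu_k)$ are $O(1/R)$, because $q<m$ and $q\in{\cal Q}$. For $q<p'\le q+N$, the quantity $h^{p'-q}|u_b^{(p'-q)}(\nu)|$ is bounded as follows. It is $O(1/R)$ if $p'<m$, by pinning. It is $O(1/R)$ if $p'\ge m$ and $p'\ne p$, by \eqref{eq:margin}. It is $O(K/R)$ if $p'=p$, by the choice of $h$. Lemma~\ref{lem:trig}(ii) now gives the claim.

Next, by \eqref{eq:turn} and the parity of $q$, the linear functional
\[
b\mapsto h^{p-q}\re\zeta_1u_b^{(p-q)}(\nu)
\]
takes values on $Z$ that are separated by $\gtrsim h^{p-q}R\delta_s\gtrsim1$. Since $1\le p-q\le2N$, this functional is bounded by $1$ on $B'(\nu,h)$. Thus $\cN(Z,B'(\nu,h))\gtrsim|Y_s^e|$, and Lemma~\ref{lem:count} yields
\[
n_H(B(\nu,h))/n_H(B'(\nu,h))\gtrapprox|Y_s^e| .
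\]
The values of $h$ for consecutive members of ${\cal S}$ have ratio at least $K^{6N/(p-q)}/2\ge K^2$. Arranging them in decreasing order and using \eqref{eq:class}, we obtain \eqref{eq:spread}. $\Box$

\vspace{0.3cm}
\noindent
There are only $(\log R)^{O(1)}$ possible sequences $(h_1,\dots,h_M)$, and the left side of \eqref{eq:spread} is a Borel function of $\nu$. We shrink $E$ for the last time, keeping \eqref{eq:zeta}, so that one sequence serves all $\nu\in E$.

Let $g$ vanish outside $E$. On $E$, let it have modulus one and make $g(\nu)\int e^{i\Phi(a,\nu)}d\rho(a)$ positive. For a dyadic interval $I\subset[0,1)$ put
\[
f_I(a):=\frac1{|I|}\int_Ig(\nu)e^{i\Phi(a,\nu)}d\nu .
\]
Then $|f_I|\le1$. By \eqref{eq:large}, \eqref{eq:zeta} and Cauchy--Schwarz,
\begin{equation}\label{eq:start}
\int|f_{[0,1)}|^2d\rho\gtrapprox K^{-8k}.
\end{equation}
The next lemma says that if $f_I$ is large at many points that the phase can tell apart, then its pieces on shorter intervals are larger still.

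\begin{Lemma}[large values]\label{lem:sieve}
Let $I$ be a dyadic interval of length $h$, let $\nu_0\in I$, and put $B:=B(\nu_0,h)$ and $B':=B'(\nu_0,h)$. Let $J$ run over the dyadic subintervals of $I$ of some fixed length at most $h/K^2$.

Suppose that $b_1,\dots,b_T\in CB$, that no translate of $B'$ contains more than $C$ of these points, and that $|f_I(a_0+b_r)|\ge\lambda\ge1/R$ for all $r$. Then there is a point $y\in CB$ with
\[
\avg_J|f_J(a_0+y)|^2\gtrsim T^c\lambda^2 .
\]
\end{Lemma}

\noindent
Proof: Let $\nu_J$ be the left endpoint of $J$, and put
\[
\Phi_J(b):=\re\Big(\zeta_1u_b(\nu_J)+\sum_{l\ge2}\zeta_lu_b(\nu_l)\Big),\qquad F_J(b):=e^{-i\Phi_J(b)}f_J(a_0+b).
\]
For $b\in CB$ and $\nu\in J$, Lemma~\ref{lem:trig}(i) gives
\begin{equation}\label{eq:slow}
|u_b(\nu)|\lesssim K/R,\qquad |u_b(\nu)-u_b(\nu_J)|\lesssim1/(KR).
\end{equation}
Together with \eqref{eq:zeta}, this implies $|\Phi(b,\nu)-\Phi_J(b)|\lesssim1/K$. The difference $\Phi-\Phi_J$ is linear in $b$. Expanding its exponential, we see that $F_J$ agrees on $CB$, up to $O(R^{-2})$, with a polynomial in $b$ of degree at most $\lceil2L/\sigma\rceil$.

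Choose a basis of the polynomials of this degree, and choose interpolation nodes $y\in CB$ that maximize the modulus of the interpolation determinant. There are $O(1)$ nodes, and by Cramer's rule their Lagrange polynomials are bounded by $1$ on $CB$. Since $f_I(a_0+b)=\avg_Je^{i\Phi_J(b)}F_J(b)$, it follows that
\[
|f_I(a_0+b)|\le\sum_y\Big|\avg_Je^{i\Phi_J(b)}F_J(y)\Big|+O(R^{-2})\qquad(b\in CB).
\]
Hence one of the nodes satisfies
\begin{equation}\label{eq:node}
T\lambda^2\lesssim\sum_{r=1}^T\Big|\avg_Je^{i\Phi_J(b_r)}F_J(y)\Big|^2 .
\end{equation}

Put $v_r:=(h^p\re\zeta_1u_{b_r}^{(p)}(\nu_0))_{1\le p\le2N}\in\R^{2N}$. These vectors have norm $\lesssim K$, and by hypothesis each unit ball contains $O(1)$ of them. By \eqref{eq:slow} and Lemma~\ref{lem:trig}(iii),
\[
\Big|\avg_Je^{i\Phi_J(b_r-b_{r'})}\Big|\le\Big|\frac1h\int_Ie^{i\re\zeta_1u_{b_r-b_{r'}}(\nu)}d\nu\Big|+O(1/K)\lesssim(1+|v_r-v_{r'}|)^{-1/(2N)} .
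\]
If $v_{r'}$ is the $j$th nearest of the vectors to $v_r$, then $1+|v_r-v_{r'}|\gtrsim j^{1/(2N)}$. So the Gram matrix of the functions $J\mapsto e^{i\Phi_J(b_r)}$ has absolute row sums $\lesssim\sum_{j\le T}j^{-c}\lesssim T^{1-c}$. The same bound holds for its operator norm. The right side of \eqref{eq:node} is therefore $\lesssim T^{1-c}\avg_J|F_J(y)|^2$. $\Box$

\vspace{0.3cm}
\noindent
Proof of Theorem~\ref{thm:decay}: Let $h_{M+1}$ be a power of two that is at most $h_M/K^2$. For $t=1,\dots,M+1$ we construct nested dyadic intervals $I_t$ of length $h_t$, levels $\lambda_t\in[1/R,1]$ and decreasing sets $\Gamma_t\subset\Gamma$. We also construct numbers $T_1,\dots,T_M\ge1$. Writing $B_t$ and $B'_t$ for $B(\nu,h_t)$ and $B'(\nu,h_t)$ with $\nu$ the left endpoint of $I_t$, we require:
\begin{enumerate}
\item[(1)] for each $a\in\Gamma_t$ there is an $a'\in a+CB_t'$ with $|f_{I_t}(a')|\ge\lambda_t$;
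\item[(2)] $\lambda_t^2\rho(\Gamma_t)\gtrapprox K^{-8k}(T_1\cdots T_{t-1})^c$;
\item[(3)] for $t\le M$, the part of $\Gamma_{t+1}$ in any translate of $B_t$ is covered by $O(T_t)$ translates of $B_t'$.
\end{enumerate}
The constants may grow with $t$. This is harmless, because $M\le L$.

By \eqref{eq:start} and convexity, some $I_1$ has $\int|f_{I_1}|^2d\rho\gtrapprox K^{-8k}$. Sort the values of $|f_{I_1}|$ dyadically. Values of size $O(1/R)$ are negligible, by \eqref{eq:K}. This gives a level $\lambda_1$ such that $\Gamma_1:=\{a\in\Gamma:|f_{I_1}(a)|\ge\lambda_1\}$ satisfies (1) and (2).

Suppose that stage $t\le M$ is complete. Choose a maximal set of centers in $\Gamma_t$ whose non-zero differences lie outside $B_t$. Use it to partition $\Gamma_t$ into cells $X$, each contained in the translate of $B_t$ at its center. Every translate of $B_t$ meets $O(1)$ cells.

By \eqref{eq:nested}, $\cN(X,B_t')\lesssim K^N$. So there is a power of two $T_t$ such that the cells with $T_t\le\cN(X,B_t')<2T_t$ carry mass $\gtrapprox\rho(\Gamma_t)$. Discard the other cells. This ensures (3).

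Each remaining cell $X$ contains $T_t$ points whose non-zero differences lie outside $B_t'$. Replace them by the points given by (1), and apply Lemma~\ref{lem:sieve} with subintervals of length $h_{t+1}$. We obtain a point $a_X$ with
\[
a_X-X\subset CB_t,\qquad\avg_J|f_J(a_X)|^2\gtrsim T_t^c\lambda_t^2 .
\]
Sum over the cells with weights $\rho(X)$. For one subinterval $J=:I_{t+1}$ we find
\[
\sum_X\rho(X)|f_{I_{t+1}}(a_X)|^2\gtrapprox T_t^c\lambda_t^2\rho(\Gamma_t).
\]
Dyadic sorting now gives a level $\lambda_{t+1}$ such that (2) holds for the union $\Gamma_{t+1}$ of the cells with $|f_{I_{t+1}}(a_X)|\ge\lambda_{t+1}$. Property (1) follows from $B_t\subset CB_{t+1}'$, see \eqref{eq:nested}. This completes the construction.

Put $\Gamma_*:=\Gamma_{M+1}$. Since $\lambda_{M+1}\le1$, property (2) gives
\begin{equation}\label{eq:lower}
\rho(\Gamma_*)\gtrapprox K^{-8k}(T_1\cdots T_M)^c .
\end{equation}
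In particular, $\Gamma_*$ is not empty, so $f_{I_{M+1}}$ does not vanish identically and $I_{M+1}$ contains a point $\nu_*\in E$. From now on we base all bodies at $\nu_*$, which only changes constants. Then \eqref{eq:spread} holds, and each body in the chain $B_1',B_1,B_2',B_2,\dots,B_M',B_M$ lies in a bounded dilate of the next.

A translate of $\Gamma_*$ lies in $H$, so we can count $\Gamma_*$ by descending this chain. By Lemma~\ref{lem:count}, it is covered by $\lessapprox|H|/n_H(B_M)$ translates of $B_M$. Its part in a translate of $B_t$ is covered by $O(T_t)$ translates of $B_t'$, by (3). For $t\ge2$, its part in a translate of $B_t'$ is covered by $\lessapprox n_H(B_t')/n_H(B_{t-1})$ translates of $B_{t-1}$, again by Lemma~\ref{lem:count}. Finally, a translate of $B_1'$ contains at most $n_H(B_1')$ of its points. Multiplying these bounds and using \eqref{eq:H} and \eqref{eq:spread}, we get
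\[
\rho(\Gamma_*)\lesssim\frac{|\Gamma_*|}{|\Gamma|}\lessapprox\prod_{t=1}^MT_t\,\frac{n_H(B_t')}{n_H(B_t)}\le T_1\cdots T_M\,R^{-\gamma/(13N)} .
\]
Since $\rho(\Gamma_*)\le\rho(\Gamma_*)^c$, comparison with \eqref{eq:lower} yields $R^{c\gamma/(13N)}\lessapprox K^{8k}$. This contradicts \eqref{eq:K}. $\Box$

\vspace{0.3cm}
\noindent
We return to the law $\mu$ of the coefficients. The conventions and parameters of the preceding proof are no longer in force.

\begin{Lemma}[power decay for one block]\label{lem:block}
Fix $k$. If $\mu$ is not thin, there are $N$, $\epsilon>0$ and a non-zero measure $\rho\le\mu^{\otimes N}$ such that, for almost every $\bnu$,
\begin{equation}\label{eq:power}
|\Psi_\rho(\xi,\bnu)|\le C_\bnu(1+|\xi|)^{-\epsilon}\qquad(\xi\in\C^k).
\end{equation}
Under the hypothesis of Theorem~\ref{thm:local}, one can take $\rho=\mu^{\otimes N}$, with $N$ and $\epsilon$ depending only on $\alpha$ and $k$.
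\end{Lemma}

\noindent
Proof: It suffices to show that, for some $\epsilon>0$,
\begin{equation}\label{eq:shell}
\int\sup_{R\le|\xi|\le2R}|\Psi_\rho(\xi,\bnu)|\,d\bnu=O(R^{-2\epsilon}).
\end{equation}
Indeed, multiplying by $R^\epsilon$ and summing over powers of two then gives \eqref{eq:power} almost everywhere.

Assume first the hypothesis of Theorem~\ref{thm:local}. Let $N$ and $\epsilon_0$ be given by Theorem~\ref{thm:decay} for the exponent $\alpha/2$, and put $\delta:=\epsilon_0/(2N)$. By Chebyshev's inequality, $\mu$ has mass at most $R^{-2\delta}$ outside $[-R^\delta,R^\delta]$. Split the rest of $\mu$ among $O(R^\delta)$ unit intervals, and apply Theorem~\ref{thm:decay} to each of the $O(R^{N\delta})$ resulting products. This bounds the left side of \eqref{eq:shell} by $O(R^{-\epsilon_0/2}+R^{-2\delta})$.

Now assume only that $\mu$ is not thin. The points at which a finite measure has lower local dimension zero form a set of Hausdorff dimension zero \cite[Ch.~2]{Fal}. Hence there are $p\ge1$, $\beta\in(0,1]$ and a Borel set $F\subset\R^p$, contained in a unit cube, such that $\mu^{\otimes p}(F)>0$ and
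\[
\prod_{s=1}^p\mu([x_s-1/R,x_s+1/R])\le R^{-\beta}\qquad\text{for all }x\in F\text{ and all }R\ge R_1 .
\]
Let $N=pn$ be large enough for Theorem~\ref{thm:decay} with $\alpha=\beta/p^2$, and put $\rho:=(\mu^{\otimes p}|_F)^{\otimes n}$.

Given $R$, partition $F$ into sets $F_1,\dots,F_p$ according to the first $s$ for which the $s$th factor above is at most $R^{-\beta/p}$. This writes $\rho$ as a sum of $p^n$ measures of the form $\bigotimes_{t=1}^n\mu^{\otimes p}|_{F_{s_t}}$. In block $t$, fix all coordinates other than $s_t$.

By Fubini's theorem, each of the $p^n$ measures is then an average of products $\mu_1\otimes\dots\otimes\mu_N$ of the following kind. In $n$ positions, $\mu_j$ is a restriction of $\mu$ to a subset of a unit interval and satisfies $Q_R(\mu_j)\le R^{-\beta/p}$. In the other positions it is a point mass. Thus $\prod_jQ_R(\mu_j)\le R^{-\beta n/p}=R^{-\alpha N}$. Averaging \eqref{eq:decay} gives \eqref{eq:shell}. $\Box$

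\vspace{0.3cm}
\noindent
Fix $\bnu$ and put $W_n:=(\hat A^n_{\nu_1},\dots,\hat A^n_{\nu_k})$. Suppose that none of the numbers $2\nu_l$ and $\nu_l\pm\nu_{l'}$ with $l\ne l'$ is an integer, which is true almost everywhere. Summing geometric series shows that the covariance matrix of $W_n$ tends to that of $G^{\otimes k}$. By Lindeberg's theorem, $W_n$ converges in distribution to $G^{\otimes k}$; compare \cite[Lemma~4]{JSB}.

Cutting the sum into blocks of length $N$ gives
\begin{equation}\label{eq:blocks}
\sqrt n\,W_n=\sum_{t=0}^{\lfloor n/N\rfloor-1}U^tX_t+(\text{an independent remainder}),\qquad U:=\operatorname{diag}(e^{-2\pi iN\nu_l})_{l\le k},
\end{equation}
where the $X_t$ are independent copies of $\sqrt NW_N$. The matrix $U$ preserves $|\xi|$. The next lemma is the splitting argument behind Prokhorov's theorem (see also \cite{BC}), adapted to these rotated blocks.

\begin{Lemma}[from one smooth component to total variation]\label{lem:tv}
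Suppose that $W_n$ converges in distribution to $G^{\otimes k}$, and that for some $N$ the law of $W_N$ dominates a non-zero measure with a continuous density. Then $W_n$ converges to $G^{\otimes k}$ in total variation.
\end{Lemma}

\noindent
Proof: There are $\kappa>0$, $w\in\C^k$ and a smooth, non-negative, radial, compactly supported function $\chi$ with $\int\chi^2=1$ such that the law of $X_t$ dominates $\kappa\chi^2(\cdot-w)$. So we can arrange that, independently for each $t$ and with probability $\kappa$, the vector $X_t$ equals $w+Z_t$, where $Z_t$ has density $\chi^2$.

Condition on the set of indices for which this happens, on all the other blocks, and on the remainder in \eqref{eq:blocks}. Let $M$ be the number of these indices. Since $\chi$ is radial, $\sqrt nW_n$ is now a constant plus a sum of $M$ independent vectors with density $\chi^2$.

A translation of this sum by $\sqrt n\,v$ is produced by translating each summand by $\sqrt n\,v/M$. The squared Hellinger distance is subadditive for products, and $\|\chi(\cdot-x)-\chi\|_2=O(|x|)$. So the translation changes the conditional law by $O(|v|\sqrt{n/M})$ in total variation. Moreover, $M\ge\kappa n/(2N)$ with probability tending to one.

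Thus the laws of $W_n$ and $W_n+v$ have distance $O(|v|)+o(1)$, uniformly in $v$. If $Z$ is an independent standard Gaussian vector and $\tau>0$, the laws of $W_n$ and $W_n+\tau Z$ therefore have distance $O(\tau)+o(1)$. By weak convergence and Scheff\'e's lemma, the law of $W_n+\tau Z$ converges in total variation to the convolution of $G^{\otimes k}$ with the law of $\tau Z$. Now let $\tau\to0$. $\Box$

\vspace{0.3cm}
\noindent
Proof of Theorem~\ref{thm:local}: Fix $\bnu$ for which weak convergence holds and \eqref{eq:power} holds with $\rho=\mu^{\otimes N}$. Write $\Psi:=\Psi_\rho(\cdot,\bnu)$. By \eqref{eq:blocks}, the characteristic function of $\sqrt nW_n$ is $O((1+|\xi|)^{-\epsilon\lfloor n/N\rfloor})$ for each $n$. This gives the first assertion with $n_0:=N\lceil(2k+1)/\epsilon\rceil$.

Every characteristic function satisfies $1-|\Psi(2\xi)|^2\le4(1-|\Psi(\xi)|^2)$. Together with \eqref{eq:power}, this yields $|\Psi(\xi)|\le(1+c|\xi|^2)^{-c}$ for all $\xi$ and some $c=c(\bnu)>0$. For $n\ge n_1\ge N$, the characteristic function of $W_n$ is therefore bounded in modulus by
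\[
(1+c|\xi|^2/n)^{-cn/(2N)}\le(1+c|\xi|^2/n_1)^{-cn_1/(2N)} .
\]
The right side is integrable against any given polynomial once $n_1$ is large. Fourier inversion and dominated convergence give the uniform convergence of each derivative. $\Box$

\vspace{0.3cm}
\noindent
Proof of Theorem~\ref{thm:main}: Assume (a) and fix $k$. Take $N$, $\epsilon$ and $\rho$ from Lemma~\ref{lem:block}, and an integer $r>2k/\epsilon$. For almost every $\bnu$, the image of $\rho^{\otimes r}$ under $a\mapsto(u_a(\nu_l))_{l\le k}$, now with $rN$ coefficients, has Fourier transform $O((1+|\xi|)^{-r\epsilon})$. It therefore has a continuous density. It is non-zero, and it is dominated by the law of $\sqrt{rN}\,W_{rN}$. Lemma~\ref{lem:tv} gives (c), and (b) is a special case of (c).

To deduce (d) from (c) we follow the sampling argument of \cite{JSB}. Let $d$ be well-behaved, let $\epsilon,\delta>0$, and take the corresponding $k=k_0$. Draw $\nu_1,\dots,\nu_k$ uniformly, independently of each other and of the coefficients. Let $\hat P$ be the empirical distribution of the $k$ values $\hat A^n_{\nu_l}$.

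Given the coefficients, these values are independent samples from $P_n^\omega$. Hence $\Pr\{d(P_n^\omega,\hat P)\ge\epsilon\}\le\delta$. On the other hand, by (c) and dominated convergence, their unconditional joint law tends to $G^{\otimes k}$ in total variation. Hence $\Pr\{d(\hat P,G)\ge\epsilon\}\le\delta+o(1)$. The triangle inequality gives
\[
\Pr\{d(P_n^\omega,G)\ge2\epsilon\}\le2\delta+o(1),
\]
which proves (d).

Finally, let $\mu$ be thin. By inner regularity, each $\mu^{\otimes n}$ is carried by a $\sigma$-compact set $F_n\subset\R^n$ of Hausdorff dimension zero. Put
\[
B:=\bigcup_{n\ge1}\Big\{\frac1{\sqrt n}\sum_{j=1}^na_je^{-2\pi ij\nu}:\ a\in F_n,\ \nu\in[0,1]\Big\}.
\]
This set is $\sigma$-compact. It is a countable union of locally Lipschitz images of the sets $F_n\times[0,1]$, so its dimension is at most one and $G(B)=0$. Almost surely it contains $\hat A^n_\nu$ for all $n$ and $\nu$. Thus (b) fails at every frequency. Also $d_B(P_n^\omega,G)=1$ almost surely for every $n$, so (d) fails as well. $\Box$

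\end{document}
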